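\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{eg}{Example}
\newtheorem{rmk}{Remark}
\newcommand{\md}{\mathcal{D}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}

\title{Fair and Efficient Multi-Type Resource Allocation\\ with Logarithmic Incentive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much an agent can gain by misreporting in multi-type resource allocation problems (MTRAs) with $n$ agents, $p$ types of divisible items, and strict linear preferences over bundles. For one type, the probabilistic serial mechanism (PS) is known to limit the gain to a factor of $3/2$. We prove that for every $p\ge3$, the best incentive ratio of an sd-efficient and sd-envy-free mechanism is $\Theta(\log n)$. The upper bound holds for every $p$. It is attained by multi-type harmonic serial (MHS), which coincides with PS when $p=1$ and has incentive ratio at most $1+4\ln n$. The lower bound holds even if envy by a constant factor is allowed. In contrast, the standard multi-type extension of PS has incentive ratio $\Omega(n/\log n)$ already for two types. For indivisible items, a decomposable variant of MHS has the same incentive guarantee, is sd-efficient among decomposable assignments, and is sd-envy-free up to a factor of $4$.
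\end{abstract}

\section{Introduction}

Suppose that food and beverages are rationed among families who rank combinations of the two. One family wants rice. Its competitors want rice too, but only together with tea. By pretending to want tea, the family can make the tea run out, drive its competitors away, and collect the rice they leave behind. Such sabotage relies on there being more than one type of item. \emph{How profitable must it be, if the rationing is to be fair and efficient?}

We study this question in \emph{multi-type resource allocation problems (MTRAs)} \citep{MX}. There are $n$ agents and $p$ types with $n$ items each, and every agent consumes one unit of bundles that contain one item of each type. We measure manipulability by the \emph{incentive ratio} \citep{CDZ}, the largest factor by which a misreport can multiply an agent's utility.

For $p=1$, the probabilistic serial mechanism (PS) is sd-efficient and sd-envy-free \citep{BM}, and its incentive ratio is $3/2$ \citep{WWZ}. \citet{W20} extend PS to MTRAs. Their multi-type probabilistic serial mechanism (MPS) is sd-efficient and sd-envy-free for acyclic CP-nets, and also for all linear orders \citep{G21}. Incentives are where the extension falls short: \citet{W20} show that MPS is not weakly sd-strategyproof. This leaves open how large the gains are, and whether another fair and efficient mechanism avoids them.

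\begin{table}[ht]
\centering
\caption{Mechanisms for MTRAs with linear preferences and $p\ge2$. SE, SEF and DC stand for sd-efficiency, sd-envy-freeness and decomposability. Entries marked $\dagger$ are due to \citet{W20} and \citet{G21}.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}\hline
\textbf{Mechanism} & \textbf{SE} & \textbf{SEF} & \textbf{DC} & \textbf{Incentive ratio}\\\hline
MPS & Y$^\dagger$ & Y$^\dagger$ & N$^\dagger$ & $\Omega(n/\log n)$\\\hline
MHS & Y & Y & N$^\dagger$ & $\le 1+4\ln n$\\\hline
DHS & among DC & factor $4$ & Y & $\le 1+4\ln n$\\\hline
Any, for $p\ge3$ & assumed & constant factor assumed & -- & $\Omega(\log n)$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Our Contributions.}
We determine the optimal incentive ratio, up to a constant factor, for linear preferences and every $p\ge3$. Table~\ref{tab} collects the results. We prove in
\begin{itemize}
\item[-] Theorem~\ref{thm:mhs} that \emph{multi-type harmonic serial} (MHS) is sd-efficient, sd-envy-free and ordinally fair, and has incentive ratio at most $1+4\ln n$ for every $p$. The same bound holds for the average gain in any coalition;
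\item[-] Theorem~\ref{thm:dhs} that \emph{decomposable harmonic serial} (DHS) has the same incentive guarantee, is sd-efficient among decomposable assignments, and is sd-envy-free up to a factor of $4$;
\item[-] Theorem~\ref{thm:mps} that MPS has incentive ratio $\Omega(n/\log n)$ for every $p\ge2$; and
\item[-] Theorem~\ref{thm:lb} that for $p\ge3$, \emph{every} mechanism that is sd-efficient, and sd-envy-free up to a constant factor, has incentive ratio $\Omega(\log n)$.
\end{itemize}

\noindent\textbf{Discussions.}
Under MPS, a bundle is available until its scarcest item runs out. A small disturbance can then be passed from item to item and doubled repeatedly. Under MHS, the scarcities of the items in a bundle add up. The resulting demand is monotone, so a manipulator's influence is limited by her own spending, which is logarithmic. Theorem~\ref{thm:lb} shows that this much influence is unavoidable.

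We work with unrestricted linear orders because, for unrestricted partial orders, sd-efficiency and sd-envy-freeness are incompatible \citep{W20}. We make no claim about CP-nets, and the optimal ratio for $p=2$ remains open.

\section{Related Work}

Simultaneous eating of bundles is studied by \citet{NPV}, \citet{CL}, \citet{W20} and \citet{G21}. MPS is weakly sd-strategyproof for independent CP-nets \citep{W20} and for lexicographic preferences \citep{G21}. For unrestricted preferences over bundles, the incentive guarantees we know of for fair and efficient mechanisms concern large markets \citep{NPV,NTV,EEV}. Ours hold at every profile, with one unit of each item. With cardinal utilities, constant incentive ratios are known for Fisher markets and for maximum Nash welfare \citep{CDZ,BTWY}.

\subsection{Markets with Random Budgets}
The closest work is that of \citet{NTV}, who introduce competitive equilibrium from random incomes. In a model with outside options, they show that these equilibria are exactly the sd-efficient assignments, and that identical budget distributions give sd-envy-freeness. MHS is such an equilibrium for one particular distribution, so its efficiency and envy-freeness are instances of their ideas, as is our use of prices in the lower bound. DHS uses personalized prices, in the spirit of the ordinal Lindahl equilibrium of \citet{SN}. Lemma~\ref{lem:mono} is a discrete counterpart of the theorem of \citet{H83} that a decreasing income density yields the law of demand. We use it through the standard sensitivity argument for monotone variational inequalities. Our contribution is the incentive bounds, both upper and lower.

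\section{Preliminaries}

An MTRA has agents $N=\{1,\dots,n\}$ and items $M=D_1\cup\dots\cup D_p$. The types $D_i$ are disjoint sets of $n$ items, each in unit supply. The set of \emph{bundles} is $\md=D_1\times\dots\times D_p$. A \emph{profile} $R=(\succ_j)_{j\le n}$ gives each agent a strict linear order over $\md$. The \emph{upper contour set} of $\succ$ at $\vx$ is $U(\succ,\vx)=\{\vy:\vy\succ\vx\}\cup\{\vx\}$.

\medskip\noindent\textbf{Assignments.}
An \emph{allocation} is a probability vector on $\md$. A \emph{fractional assignment} $P$ gives each agent $j$ an allocation $P_j$ such that $\sum_j\sum_{\vx\ni o}P_{j,\vx}=1$ for every item $o$. We write $P_j(U)=\sum_{\vx\in U}P_{j,\vx}$. An assignment is \emph{discrete} if its entries are $0$ or $1$, and \emph{decomposable} if it is a convex combination of discrete ones. Let $\mP$ and $\mP^{dc}$ be the polytopes of fractional and of decomposable assignments. A \emph{mechanism} maps profiles to $\mP$. For prices $q\in\mathbb R^M$ and a bundle or set of items $X$, let $q(X)=\sum_{o\in X}q(o)$.

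\medskip\noindent\textbf{Desirable Properties.}
An assignment $Q$ \emph{dominates} $P$ if $Q\ne P$ and $Q_j(U)\ge P_j(U)$ for every $j$ and every upper contour set $U$ of $\succ_j$. An assignment $P$ is
\begin{itemize}
\item[(i)] \textbf{sd-efficient in $\mK\subseteq\mP$} if no $Q\in\mK$ dominates it, and \textbf{sd-efficient} if this holds for $\mK=\mP$;
\item[(ii)] \textbf{$\alpha$-sd-envy-free} if $P_j(U)\le\alpha P_i(U)$ for all agents $i,j$ and every upper contour set $U$ of $\succ_i$, and \textbf{sd-envy-free} if this holds for $\alpha=1$;
\item[(iii)] \textbf{ordinally fair} \citep{HHKKU} if $P_{j,\vx}>0$ implies $P_j(U(\succ_j,\vx))\le P_i(U(\succ_i,\vx))$ for all $i$.
\end{itemize}
A mechanism has one of these properties if all its outputs do. It is \textbf{anonymous} if permuting the reports permutes the allocations in the same way.

\begin{dfn}[\textbf{incentive ratio}]
For given $n$ and $p$, the \emph{incentive ratio} of a mechanism $f$ is the least $\rho\in[1,\infty]$ such that $f(\succ'_j,R_{-j})_j(U)\le\rho\, f(R)_j(U)$ for every profile $R$, agent $j$, report $\succ_j'$, and upper contour set $U$ of $\succ_j$.
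\end{dfn}

A nonnegative utility function consistent with $\succ_j$ is a nonnegative combination of indicators of upper contour sets, and each such indicator is a limit of consistent utility functions. So this is the usual incentive ratio, taken over all nonnegative consistent utilities.

\medskip\noindent\textbf{MPS.}
From time $0$ to time $1$, each agent eats at unit speed her favorite bundle among those with no exhausted item. She is allocated what she has eaten.

\begin{eg}\label{eg:1}
Let $n=p=2$, with types food ($F$) and beverage ($B$), and
\[
1_F2_B\succ_1 2_F1_B\succ_1 1_F1_B\succ_1 2_F2_B,\qquad
1_F1_B\succ_2 2_F1_B\succ_2 2_F2_B\succ_2 1_F2_B .
\]
MPS gives agent $1$ the shares $(\frac12,\frac14,0,\frac14)$, in the order of her preference. If she swaps her top two bundles, then $1_B$ runs out at time $\frac12$ and agent $2$ abandons $1_F$. Agent $1$ then obtains $(\frac12,\frac12,0,0)$.
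\end{eg}

\section{Mechanisms for MTRAs with Linear Preferences}

Both of our mechanisms weight a bundle by the reciprocal of the agent's share of bundles that are at least as good.

\begin{dfn}[\textbf{harmonic assignment}]
Fix a profile $R$. If $P$ gives every agent a positive share of her top bundle, let
\[
w(P)_{j,\vx}=\frac1{P_j(U(\succ_j,\vx))}.
\]
Such a $P\in\mK$ is \emph{harmonic in $\mK$} if
\begin{equation}\label{eq:vi}
w(P)\cdot(Q-P)\le0\qquad\text{for all }Q\in\mK .
\end{equation}
MHS outputs the harmonic assignment in $\mP$, and DHS outputs the one in $\mP^{dc}$.
\end{dfn}

Proposition~\ref{prop:ex} will show that these mechanisms are well defined. We first prove that the weights are monotone.

\begin{lem}\label{lem:mono}
Let $P_j,P_j'$ be allocations with positive shares of the top bundle of $\succ_j$. Let $w_j,w'_j$ be their weight vectors, both taken with respect to $\succ_j$. Then $(w_j-w_j')\cdot(P'_j-P_j)\ge\frac12\|P'_j-P_j\|_2^2$.
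\end{lem}
\begin{proof}
Let $L=|\md|$, and let $a_k,b_k$ be the shares of the top $k$ bundles under $P_j,P'_j$. Put $e_k=b_k-a_k$, so that $e_0=e_L=0$. Put $c_k=1/(a_kb_k)$, so that $c_1\ge\dots\ge c_L=1$. The left side equals
\[
\sum_{k=1}^Lc_ke_k(e_k-e_{k-1})
=\frac12\sum_{k=1}^{L}c_k(e_k-e_{k-1})^2+\frac12\sum_{k=1}^{L-1}(c_k-c_{k+1})e_k^2 .
\]
The first sum on the right is at least $\|P'_j-P_j\|_2^2$, and the second is nonnegative.
\end{proof}

\begin{prop}\label{prop:ex}
For every profile and each $\mK\in\{\mP,\mP^{dc}\}$, exactly one assignment $P$ is harmonic in $\mK$. Its weights lie in $[1,n^2]$, and $w(P)_j\cdot P_j\le1+2\ln n$ for every agent $j$.
\end{prop}

Proofs not given in the text are in the Appendix. MHS can also be described by item prices.

\begin{prop}\label{prop:price}
An assignment $P\in\mP$ is the output of MHS if and only if there are prices $q$ with $\min_\vx q(\vx)=0$ such that, for all $j$ and $\vx$,
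\begin{equation}\label{eq:price}
P_j(U(\succ_j,\vx))\ge\frac1{1+q(\vx)},\qquad\text{with equality if }P_{j,\vx}>0 .
\end{equation}
For $p=1$, MHS coincides with PS.
\end{prop}
\begin{proof}
If \eqref{eq:price} holds, then $w(P)\cdot Q\le n+q(M)=w(P)\cdot P$ for all $Q\in\mP$. Conversely, let $P$ be harmonic. Linear programming duality gives numbers $\pi_j$ and prices $q$ with $w(P)_{j,\vx}\le\pi_j+q(\vx)$, with equality if $P_{j,\vx}>0$. By moving a constant from the prices of one type to the $\pi_j$, we may assume $\min_\vx q(\vx)=0$. Weights are at least $1$, so a cheapest bundle shows that $\pi_j\ge1$. The worst bundle in the support of $P_j$ has weight $1$, so $\pi_j\le1$. This gives \eqref{eq:price}.

For $p=1$, the output of PS satisfies \eqref{eq:price} with $q(o)=1/\tau(o)-1$, where $\tau(o)$ is the time at which $o$ is exhausted.
\end{proof}

Thus, under MHS, bundle $\vx$ is on offer until time $1/(1+q(\vx))$, and each agent always eats her favorite bundle on offer. Equivalently, she buys her favorite affordable bundle with a random budget that exceeds $t$ with probability $1/(1+t)$.

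\begin{eg}
In Example~\ref{eg:1}, let $u\approx0.537$ solve $u^3-4u^2+1=0$. In the orders of their own preferences, MHS gives the two agents the shares $(u,\frac{1-u}2,0,\frac{1-u}2)$ and $(1-u,\frac{3u-1}2,\frac{1-u}2,0)$. The prices are $q(1_F)=\frac{1-u}u$, $q(1_B)=\frac{1-u}{1+u}$ and $q(2_F)=q(2_B)=0$.
\end{eg}

\begin{rmk}
The output may be irrational, but the usual projection method approximates it. Let $\mK'$ be the part of $\mK$ where every top share is at least $n^{-2}$. On $\mK'$ the map $w$ has Lipschitz constant at most $C=n^{p+4}$. By Lemma~\ref{lem:mono}, projecting $P+w(P)/(2C^2)$ onto $\mK'$ multiplies the squared distance to the harmonic assignment by at most $1-1/(4C^2)$. For MHS, each projection is a convex quadratic program of size polynomial in that of the profile.
\end{rmk}

\section{Properties of MHS and DHS}

\begin{thm}\label{thm:mhs}
Under linear preferences, for all $n$ and $p$, MHS is anonymous, sd-efficient, ordinally fair and sd-envy-free, and its incentive ratio is at most $1+4\ln n$. More generally, if a coalition $S$ changes the output from $P$ to $P'$ by misreporting, then
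\begin{equation}\label{eq:group}
\frac1{|S|}\sum_{j\in S}\ \max_{\vx\in\md}\frac{P'_j(U(\succ_j,\vx))}{P_j(U(\succ_j,\vx))}\le1+4\ln n .
\end{equation}
\end{thm}
\begin{proof}
Anonymity follows from uniqueness.

\emph{(1) sd-efficiency.} Suppose that $Q$ dominates $P$. Fix $j$, and let $a_k\le b_k$ be her shares of her top $k$ bundles under $P$ and $Q$. Summation by parts gives
\[
w(P)_j\cdot(Q_j-P_j)=\sum_{k<|\md|}\Big(\frac1{a_k}-\frac1{a_{k+1}}\Big)(b_k-a_k)\ge0 .
\]
If $Q_j\neq P_j$, take the largest $k$ with $b_k>a_k$. Then $a_{k+1}=b_{k+1}>a_k$, so the sum is positive. Summing over $j$ contradicts \eqref{eq:vi}.

\emph{(2) Fairness.} Ordinal fairness is immediate from \eqref{eq:price}. Let $U$ be an upper contour set of $\succ_i$ with $P_j(U)>0$, and let $\vy$ be the $\succ_j$-worst bundle of $U$ with $P_{j,\vy}>0$. Then
\[
P_j(U)\le P_j(U(\succ_j,\vy))\le P_i(U(\succ_i,\vy))\le P_i(U).
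\]

\emph{(3) Incentives.} Let $w$ be the weights of $P$ under the true profile, and $w'$ those of $P'$ under the reported one. By \eqref{eq:vi}, $w\cdot(P'-P)\le0$ and $w'\cdot(P-P')\le0$. Hence
\[
\sum_{j\in N}(w_j-w'_j)\cdot(P'_j-P_j)\le0 .
\]
The terms with $j\notin S$ are nonnegative by Lemma~\ref{lem:mono}. We drop them, and apply Proposition~\ref{prop:ex} and $w_j'\cdot P_j\ge1$ to get
\[
\sum_{j\in S}w_j\cdot P'_j\le\sum_{j\in S}\big(w_j\cdot P_j+w'_j\cdot P'_j-w'_j\cdot P_j\big)\le|S|(1+4\ln n).
\]
For any upper contour set $U$ of $\succ_j$, we have $w_{j,\vx}\ge1/P_j(U)$ for all $\vx\in U$. So $w_j\cdot P'_j\ge P_j'(U)/P_j(U)$, and \eqref{eq:group} follows.
\end{proof}

With several types, sd-efficiency and sd-envy-freeness are incompatible with decomposability \citep{G21}. DHS relaxes the first two and keeps the incentive guarantee.

\begin{thm}\label{thm:dhs}
Under linear preferences, for all $n$ and $p$, DHS is anonymous, decomposable, sd-efficient in $\mP^{dc}$ and $4$-sd-envy-free, and it satisfies \eqref{eq:group}.
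\end{thm}
\begin{proof}
The arguments for anonymity, (1) and (3) apply unchanged with $\mK=\mP^{dc}$. For envy, write the output $P$ as a lottery over discrete assignments, and let $w=w(P)$. Every assignment $A$ in the support maximizes $Q\mapsto w\cdot Q$ over $\mP^{dc}$. Let $U$ be an upper contour set of $\succ_i$, let $t=P_i(U)$, and let $j\ne i$. Suppose that $j$'s bundle $A(j)$ lies in $U$. Swapping the bundles of $i$ and $j$ cannot increase the total weight, so
\[
w_{i,A(i)}+w_{j,A(j)}\ge w_{i,A(j)}\ge 1/t .
\]
Thus $i$ or $j$ receives a bundle to which she gives weight at least $1/(2t)$. By the definition of $w$, this has probability at most $2t$ for each of them. Hence $P_j(U)\le4t$.
\end{proof}

\section{Lower Bounds on the Incentive Ratio}

MPS gives each agent at least $1/n$ of her top bundle, so its incentive ratio is at most $n$. This trivial bound is nearly attained.

\begin{thm}\label{thm:mps}
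Under linear preferences, for every $p\ge2$, the incentive ratio of MPS is $\Omega(n/\log n)$.
\end{thm}

In the proof, a manipulator puts four large groups slightly out of step. Their preferences then double the lag $\Theta(\log n)$ times, until they leave behind a constant fraction of the item she wants. Our main lower bound applies to all mechanisms.

\begin{thm}\label{thm:lb}
Let $p\ge3$, let $\alpha\ge1$ be an integer, and let $\beta=4\alpha^2$. Under linear preferences, every sd-efficient and $\alpha$-sd-envy-free mechanism for $n$ agents has incentive ratio at least
\[
\frac{\ln n}{40\,\beta^3\ln\beta}.
\]
\end{thm}

The idea is as follows. Efficiency provides item prices. A large crowd of identical agents ties these prices to shares: items that are available with probability proportional to $\beta^k$ cost about $h_k$. The mechanism is free to choose the sequence $(h_k)$, but some scale $\ell$ minimizes $\beta^\ell h_\ell$. We place manipulators at every scale. Each of them asks for items at all $\Theta(\log n)$ scales, and envy-freeness makes these requests act as bids. A chain of three-item bundles adds up her bids and directs them against her competitors. At scale $\ell$ the total exceeds what the competitors pay, unless she is given a large share.

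\begin{cor}
Under linear preferences, for every $p\ge3$, the optimal incentive ratio of an sd-efficient and sd-envy-free mechanism is $\Theta(\log n)$, with constants independent of $p$.
\end{cor}

\section{Conclusion and Future Work}
With linear preferences over at least three types, sd-efficiency and sd-envy-freeness force a logarithmic incentive ratio. MHS attains it, while the ratio of MPS is nearly linear. It remains open whether a constant ratio is possible for two types, or for indivisible items when efficiency is required only in $\mP^{dc}$ and constant-factor envy is allowed. The optimal ratio for acyclic CP-nets is also open.

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:ex}}
Define truncated weights $\tilde w(P)_{j,\vx}=1/\max\{P_j(U(\succ_j,\vx)),1/(2n^2)\}$. The map that sends $P$ to the Euclidean projection of $P+\tilde w(P)$ onto $\mK$ is continuous. By Brouwer's theorem it has a fixed point $P$, and then $\tilde w(P)\cdot(Q-P)\le0$ for all $Q\in\mK$.

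Let $\Lambda$ be the largest entry of $\tilde w(P)$, so that all entries lie in $[1,\Lambda]$. If $a_k$ is agent $j$'s share of her top $k$ bundles, then the weight of her $k$-th bundle is at most $\min\{\Lambda,1/t\}$ for $t\in(a_{k-1},a_k]$. Therefore
\[
\tilde w(P)_j\cdot P_j\le\int_0^1\min\{\Lambda,1/t\}\,dt=1+\ln\Lambda .
\]
Let $Q$ be a discrete assignment in which some agent receives a bundle of weight $\Lambda$. Then $\Lambda+n-1\le n(1+\ln\Lambda)$. Since $\ln\Lambda\le(\Lambda-1)/\sqrt\Lambda$, we get $\Lambda\le n^2$. So the truncation is inactive, $P$ is harmonic, and both bounds hold.

If $P$ and $P'$ are both harmonic, adding their inequalities \eqref{eq:vi} gives $(w(P)-w(P'))\cdot(P'-P)\le0$. By Lemma~\ref{lem:mono}, $P=P'$. \qed

\subsection{Preferences Given by Lists}
Both lower bounds use the following encoding. We declare fewer than $n$ items to be \emph{real} and call the rest \emph{dummies}, so every type has a dummy. The \emph{real part} of a bundle is its set of real items. A \emph{package} is a nonempty set of real items of distinct types.

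A \emph{list} is a sequence of distinct packages, and it defines a linear order over $\md$. First come the bundles whose real part is on the list, in the order of the list. The other bundles follow in increasing size of their real part. Remaining ties are broken by a fixed order. An agent's \emph{share of a package} is her total share of the bundles with that real part. Every nonempty prefix of a list corresponds to an upper contour set.

\subsection{Proof of Theorem~\ref{thm:mps}}
Let $n$ be large and $k=\lfloor(n-1)/4\rfloor$. There is one manipulator, and there are four groups of $k$ agents, each with a common list. Any other agents have empty lists. We use only $O(\log n)$ real items, so every type has an unexhausted dummy until time $\frac12$. Up to that time, each agent eats the first available package on her list, and eats no real item if there is none.

A \emph{tick} is $1/k$ units of time, during which a group eats one unit. The groups' lists consist of an opening, $m$ stages and a closing, each using fresh items. Items named $d,d'$ have type $2$, and all other real items have type $1$. The manipulator's true list is $\{x\}$. Her false list is $\{g\},\{x\}$. We say that the groups are in \emph{state} $(T,\delta)$ if groups $1,2$ begin the next part at tick $T+\delta$, and groups $3,4$ begin it at tick $T-\delta$.

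\emph{Opening.} Groups $1,2$ list $\{g'\}$, and groups $3,4$ list $\{g\}$. Under the true report the resulting state is $(\frac12,0)$. Under the false report, $g$ runs out at tick $k/(2k+1)$, so the state has $\delta=\delta_0:=1/(8k+4)$.

\emph{Stage.} The groups list the following packages, from left to right.
\[
\begin{array}{c|cc|cc}
1&\{f_1\}&\{c\}&\{c_1,d_1\}&\{c_1\}\\
2&\{c,d\}&\{f_2\}&\{c_2,d_1\}&\{c_3\}\\
3&\{c',d\}&\{f_3\}&\{c_3,d_2\}&\{c_2\}\\
4&\{f_4\}&\{c'\}&\{c_4,d_2\}&\{c_4\}
\end{array}
\]
Here $d_1,d_2$ also have type $2$. We claim that for $0\le\delta\le\frac18$, a stage turns state $(T,\delta)$ into $(T+\frac52,2\delta)$.

Item $d$ runs out at tick $T+\frac12$, leaving $\frac12+\delta$ of $c$ and $\frac12-\delta$ of $c'$. With $T'=T+\frac32$, the four groups therefore finish their first two packages at ticks $T'+2\delta$, $T'$, $T'$ and $T'-2\delta$. Next, $d_1$ runs out at $T'+\frac12+\delta$, and $d_2$ at $T'+\frac12-\delta$. (Group $3$ starts on $c_2$ before $d_1$ runs out, but only $\frac12+3\delta<1$ of $c_2$ is gone by then.) The third packages use $\frac12-\delta$ of each of $c_1,c_3$, and $\frac12+\delta$ of each of $c_2,c_4$. So groups $1,2$ finish at $T'+1+2\delta$, and groups $3,4$ at $T'+1-2\delta$, as claimed.

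Choose $m=O(\log n)$ with $\frac18<2^m\delta_0\le\frac14$.

\emph{Closing.} The four groups list $\{x,d\}$, $\{x,d'\}$, $\{d\}$ and $\{d'\}$, respectively. Under the true report, $\delta=0$ throughout. Then $x$ runs out by tick $1+\frac52m$, and the manipulator's share of $\{x\}$ is $O(\log n/n)$. Under the false report, the closing begins with $\delta>\frac18$. Groups $1$ and $2$ each eat at most $\frac12-\delta$ of $x$ before their packages become unavailable. The manipulator starts on $\{x\}$ before time $\frac14$, and continues at least until $x$ runs out or time $\frac12$ is reached. So she obtains at least $\frac14$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}
An agent \emph{holds} a package if it is on her reported list and her share of it is positive. A real item is \emph{used up} if its whole unit goes to agents in packages that they hold. Prices below may be negative.

\begin{claim}\label{cl:price}
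If $P$ is sd-efficient at a profile of lists, then there are prices $q$ such that:
\begin{itemize}
\item[(a)] if an agent holds $X$ and lists $Y$ before $X$, then $q(Y)>q(X)$;
\item[(b)] if an agent has a positive share of a bundle of dummies, then all packages on her list have positive price;
\item[(c)] a real item that is not used up has negative price.
\end{itemize}
\end{claim}
\begin{proof}
For each $j$ and each $\vy\succ_j\vx$ with $P_{j,\vx}>0$, consider the vector $\mathbf 1_\vy-\mathbf 1_\vx\in\mathbb R^M$. Suppose that a nontrivial nonnegative combination of these vectors vanishes. Moving shares from $\vx$ to $\vy$, in small amounts proportional to the coefficients, then gives an assignment that dominates $P$. So no such combination vanishes, and Gordan's theorem gives $q$ with $q(\vy)>q(\vx)$ in all these cases. Shift the prices within each type so that its cheapest dummy costs $0$.

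For (a) and (b), complete the preferred package with cheapest dummies. For (c), some agent has a positive share of a bundle that contains the item and whose real part is not on her list. She prefers the bundle obtained by replacing the item with a cheapest dummy.
\end{proof}

Let $f$ be sd-efficient and $\alpha$-sd-envy-free. Let $c\ge1$ be an integer, put $K=4\beta^{c+1}$, and assume $n\ge\beta^{10K}$. We show that the incentive ratio of $f$ exceeds $\beta^{c-1}$. This suffices, because the largest admissible $c$ satisfies $40\beta^{c+2}\ln\beta>\ln n$, and if no $c$ is admissible then the asserted bound is below $1$. So suppose, for a contradiction, that the ratio is at most $\beta^{c-1}$.

\paragraph{Gadgets.}
A gadget has a \emph{scale} $\ell$, sizes $a,b\ge1$, and one agent called its \emph{owner}. It has its own real items:
\[
\text{type 1: } x_1,\dots,x_b,\ e_1,\dots,e_{a+b};\qquad
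\text{type 2: } s_2,\dots,s_{a+b};\qquad
\text{type 3: } y_1,\dots,y_a,\ z_1,\dots,z_b .
\]
Write $u_g=y_{a+1-g}$ for $g\le a$, and $v_g=z_{g-a}$ for $g>a$. A symbol that names no item, such as $s_1$, $s_{a+b+1}$, or $x_i$ for $i>b$, is omitted from packages and has price $0$. For $g\le a+b$, $m\le b$ and $i\le a$, define the packages
\[
F_g=\{e_g,s_g,u_g\},\qquad G_g=\{e_g,s_{g+1},v_g\},\qquad C_m=\{x_m,z_m\},\qquad Y_i=\{x_i,y_i\}.
\]
The gadget's \emph{chain} is the sequence $F_1,G_1,\dots,F_{a+b},G_{a+b}$. Its \emph{columns} are the $C_m$. Its \emph{singletons} are the $\{x_m\}$. Its \emph{target} $\mT$ consists of the singletons and the $Y_i$ with $i\le\min\{a,b\}$.

For each scale $\ell=0,\dots,K$ we create
\begin{itemize}
\item[-] one \emph{short} gadget, with $a=1$ and $b=\beta^{\ell+c+2}$; and
\item[-] $\beta^{c+2}$ \emph{long} gadgets, with $a=\beta^K$ and $b=\beta^\ell$.
\end{itemize}

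\paragraph{The ruler and the crowd.}
Let $W=\beta^{5K}$. The \emph{ruler} consists of disjoint blocks $B_{-1},B_0,\dots,B_{K+c+1}$. Block $B_k$ is a sequence of $\beta^kW$ further real items of type $1$, each regarded as a package. The $\nu$ agents who are not owners form the \emph{crowd}. They all report the list
\[
B_{-1},\ \ \text{short chains},\ \ \text{long chains},\ \ B_0,\ \mathcal C_0,\ B_1,\ \mathcal C_1,\ \dots,\ B_K,\ \mathcal C_K,\ B_{K+1},\dots,B_{K+c+1}.
\]
Here the chains appear one after another, and $\mathcal C_\ell$ consists of all columns of scale $\ell$. Put $\theta=W/\nu$.

There are at most $\beta^{2K}$ gadgets, and each has $a,b\le\beta^{2K}$. So the crowd lists fewer than $W/\beta^2$ packages outside the ruler, there are fewer than $\beta^{7K}$ real items, and $\nu>\beta^{9K}$. In particular,
\begin{equation}\label{eq:small}
(\text{number of owners})\cdot\beta^{K+c+2}\theta<1 .
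\end{equation}

\paragraph{The owners' lists.}
Consider an owner of scale $\ell$, and let $r$ be the first item of $B_{\ell+1}$. Her \emph{true list} is $r$, then her singletons, then the rest of $\mT$. Her \emph{false list} is
\begin{align*}
&Y_1,\ B_{-1},\ \text{singletons},\ B_{\ell+c+1} &&\text{if the gadget is short},\\
&\mathcal Y_0,\ B_{c+1},\ \mathcal Y_1,\ B_{c+2},\ \dots,\ \mathcal Y_K,\ B_{K+c+1} &&\text{if it is long}.
\end{align*}
Here $\mathcal Y_t$ consists of the $Y_i$ with $\beta^{t-1}<i\le\beta^t$, in increasing order of $i$, followed by the singletons if $t=\ell$. In both false lists, the non-ruler packages before $B_{\ell+c+1}$ are exactly those of $\mT$.

Consider any profile in which each owner reports one of her two lists. Take the output of $f$, and prices as in Claim~\ref{cl:price}. The \emph{level} $\lambda(X)$ of a package on the crowd's list is the lowest price among $X$ and the packages before it. Levels are nonincreasing along the list. Also $\lambda(X)\le q(X)$, with equality if some member of the crowd holds $X$. Let $h_k$ be the level of the last item of $B_k$.

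\begin{claim}\label{cl:ruler}
At every such profile:
\begin{itemize}
\item[(a)] Any agent's total share of $B_{-1},\dots,B_k$ and the next ruler item, if there is one, is at most $\beta^{k+1}\theta/(3\alpha)$.
\item[(b)] Every package on the crowd's list has positive price, and every ruler item is held by some member of the crowd.
\item[(c)] Suppose that an owner reports a false list containing $B_k$, and that her total share of the non-ruler packages before $B_k$ is at most $\beta^{k-1}\theta$. Then each of these packages costs more than $h_k$.
\end{itemize}
\end{claim}
\begin{proof}
(a) These items lie in a prefix of the crowd's list of length at most $W(\beta^{-2}+\dots+\beta^k)\le\frac43\beta^kW$. At most one unit of each package is assigned, so some member of the crowd has a share of at most $\frac43\beta^k\theta$ of this prefix. By $\alpha$-sd-envy-freeness, no agent has more than $\frac43\alpha\beta^k\theta=\beta^{k+1}\theta/(3\alpha)$.

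(b) The crowd outnumbers the real items, so one of its members has a positive share of a bundle of dummies. By Claim~\ref{cl:price}, the prices on its list are positive, and all ruler items are used up. By (a) and \eqref{eq:small}, the owners together have less than one unit of the ruler.

(c) By the proof of (b), the crowd has more than $|B_k|-1\ge\frac34|B_k|$ units of $B_k$. So some member has at least $\frac34\beta^k\theta$. By $\alpha$-sd-envy-freeness, the owner has at least $3\beta^k\theta/(4\alpha)$ of the prefix of her list that ends with $B_k$. By (a) and the hypothesis, the packages before $B_k$ account for at most
\[
\frac{\beta^k\theta}{3\alpha}+\frac{\beta^k\theta}{4\alpha^2}<\frac{3\beta^k\theta}{4\alpha}.
\]
So she holds an item of $B_k$, which costs at least $h_k$. Now apply Claim~\ref{cl:price}(a).
\end{proof}

For a fixed gadget, let $1-d_g$, $\sigma_g$ and $1-\Delta_m$ be the crowd's total shares of $F_g$, $G_g$ and $C_m$. The supplies of $e_g$, $s_{g+1}$, $z_m$ and $y_i$ give
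\begin{equation}\label{eq:flow}
\sigma_g\le d_g,\qquad \sigma_g\le d_{g+1}\ \ (g<a+b),\qquad \sigma_{a+m}\le\Delta_m,\qquad \text{owner's share of }Y_i\le d_{a+1-i}.
\end{equation}
Moreover, $\sigma_g=d_g$ if and only if $e_g$ is used up. By Claim~\ref{cl:price}(a),
\begin{equation}\label{eq:back}
\sigma_g>0\quad\Longrightarrow\quad q(s_{g+1})+q(v_g)<q(s_g)+q(u_g).
\end{equation}
If $d_g<1$, then $q(F_g)=\lambda(F_g)$. Since $q(G_g)\ge\lambda(G_g)$ always holds,
\begin{equation}\label{eq:fwd}
d_g<1\quad\Longrightarrow\quad q(s_{g+1})+q(v_g)\ge q(s_g)+q(u_g)-\big(\lambda(F_g)-\lambda(G_g)\big).
\end{equation}

\begin{claim}\label{cl:true}
An owner who reports her true list holds no package of $\mT$.
\end{claim}
\begin{proof}
By Claims~\ref{cl:price}(a) and~\ref{cl:ruler}(b), $q(C_m)>q(r)>0$ for every $m$, and any package of $\mT$ that she holds costs less than $q(r)$. We use two observations.

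\emph{(i) If $d_g>0$, then $q(u_g)\le0$.} This is trivial for $g>a$, so let $u_g=y_i$. If $y_i$ is not used up, its price is negative. Otherwise the owner holds $Y_i$, so $i\le b$. She lists $\{x_i\}$ before $Y_i$, and hence $q(y_i)<0$.

\emph{(ii) If $\Delta_m>0$, then either $q(z_m)>0$, or she holds $Y_m$ and $q(z_m)>q(y_m)$.} If $x_m$ is not used up, or if she holds $\{x_m\}$, then $q(x_m)<q(C_m)$. Otherwise she holds $Y_m$, and $q(Y_m)<q(C_m)$.

Suppose that some $d_g$ is positive, and let $g_1$ be the first such index. We show by induction that $d_g>0$ and $q(s_g)\le0$ for $g_1\le g\le a+b$. This holds for $g_1$, because $s_{g_1}$ either names no item or is not used up.

Assume it holds from $g_1$ up to $g$. For each $t$ in this range, (i) and $q(F_t)>0$ give $q(e_t)>0$, and so $\sigma_t=d_t>0$. Summing \eqref{eq:back} gives
\[
q(s_{g+1})<\sum_{t=g_1}^gq(u_t)-\sum_{t=g_1}^gq(v_t).
\]
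We check that the right side is at most $0$. The terms of the first sum are nonpositive by (i). Each item $z_m$ in the second sum has $\Delta_m\ge\sigma_{a+m}>0$. By (ii), either $q(z_m)>0$, or the owner holds $Y_m$ and $q(z_m)>q(y_m)$. In the latter case $d_{a+1-m}>0$, so $g_1\le a+1-m<g$, and $q(y_m)$ is a term of the first sum. Distinct $m$ give distinct terms. Hence $q(s_{g+1})<0$.

If $g<a+b$, then also $d_{g+1}\ge\sigma_g>0$, and the induction continues. At $g=a+b$ we contradict $q(s_{a+b+1})=0$.

So all $d_g$ and $\sigma_g$ vanish, and the owner holds no $Y_i$. If she held $\{x_m\}$, then $\Delta_m>0$, and $z_m$ would not be used up. Its price would be negative, contradicting (ii).
\end{proof}

From now on, all shares and prices refer to the profile in which \emph{every} owner reports her false list. Fix an owner of scale $\ell$, and let $\varepsilon$ be her share of $\mT$. If she alone switched to her true list, her total share of that list would be at most $\beta^{\ell+1}\theta$, by Claims~\ref{cl:ruler}(a) and~\ref{cl:true}. The assumed incentive ratio and \eqref{eq:small} therefore give
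\begin{equation}\label{eq:eps}
\varepsilon\le\beta^{\ell+c}\theta<1 .
\end{equation}
Let $\lambda^+=\lambda(F_1)$ and $\lambda^-=\lambda(G_{a+b})$ be the levels at the two ends of her chain.

\begin{claim}\label{cl:false}
For every gadget, either $\lambda^-<bh_\ell$, or the owner's share of each $Y_i$ is at most $\beta^{\ell+c}\theta/b$ and
\begin{equation}\label{eq:bids}
\sum_{i=1}^aq(Y_i)\le bh_\ell+\lambda^+-\lambda^- .
\end{equation}
\end{claim}
\begin{proof}
By \eqref{eq:eps} and Claim~\ref{cl:ruler}(c) with $k=\ell+c+1$, every $x_m$ has positive price. So every $x_m$ is used up, and $\sum_m\Delta_m=\varepsilon<1$. Hence the crowd holds every column, and
\begin{equation}\label{eq:col}
q(z_m)<q(C_m)\le h_\ell .
\end{equation}
Let $g_0$ be the last index such that $e_{g_0}$ is not used up, and let $g_0=0$ if there is none. For $g>g_0$, the numbers $d_g=\sigma_g$ are nondecreasing and at most $\Delta_b<1$, by \eqref{eq:flow}. So \eqref{eq:fwd} applies to every $g>g_0$.

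\emph{Case 1: $g_0=0$.} The owner's share of $Y_i$ is at most $d_{a+1-i}\le\min_m\Delta_m\le\varepsilon/b$. Summing \eqref{eq:fwd} gives $\sum_iq(y_i)\le\sum_mq(z_m)+\lambda^+-\lambda^-$. Add the positive prices $q(x_m)$ to both sides, and use \eqref{eq:col}. This gives \eqref{eq:bids}.

\emph{Case 2: $g_0>0$.} Since $q(e_{g_0})<0$, we have $q(s_{g_0+1})+q(v_{g_0})>\lambda(G_{g_0})$. Adding \eqref{eq:fwd} for all $g>g_0$ gives
\begin{equation}\label{eq:dump}
\sum_{g\ge g_0}q(v_g)>\lambda^-+\sum_{g>g_0}q(u_g).
\end{equation}
If $g_0>a$, the last sum is $0$, and \eqref{eq:col} yields $\lambda^-<bh_\ell$.

Now let $g_0\le a$. The conditions $d_g>0$ and $q(s_g)+q(u_g)>0$ hold at $g=g_0$, because $e_{g_0}$ is not used up and $q(F_{g_0})>0$. Take the least $g$ at which both hold. If $q(s_g)>0$, then $g>1$ and $s_g$ is used up, so $\sigma_{g-1}=d_g>0$. By \eqref{eq:flow} and \eqref{eq:back}, both conditions would then hold at $g-1$. Hence $q(s_g)\le0$ and $q(u_g)>0$.

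So $u_g$ is used up, and the owner holds $Y_{a+1-g}$, which has positive price. She lists every $Y_i$ with $i\le a-g_0$ earlier, so these have positive price too. Adding $\sum_mq(x_m)$ to both sides of \eqref{eq:dump}, we obtain
\[
bh_\ell\ge\sum_mq(C_m)>\lambda^-+\sum_{i\le a-g_0}q(Y_i)\ge\lambda^- .\qedhere
\]
\end{proof}

\paragraph{The contradiction.}
Choose $\ell\in\{0,\dots,K\}$ to minimize $\beta^\ell h_\ell$, and call the minimum $\mu$. It is positive by Claim~\ref{cl:ruler}(b).

First consider the short gadget of scale $\ell$. In the second alternative of Claim~\ref{cl:false}, the owner's share of $Y_1$ is at most $\beta^{-2}\theta$. Claim~\ref{cl:ruler}(c) then gives $q(Y_1)>h_{-1}\ge\lambda^+$, and \eqref{eq:bids} gives $\lambda^-<bh_\ell$. So in either alternative, this chain ends at a level below $bh_\ell=\beta^{c+2}\mu$.

The $\beta^{c+2}$ long chains of scale $\ell$ occupy disjoint later segments of the crowd's list, where levels are positive and nonincreasing. One of them therefore has $\lambda^+-\lambda^-\le\mu$. Fix this gadget. Its chain precedes $B_0$, so $\lambda^-\ge h_0\ge\mu=bh_\ell$. The second alternative of Claim~\ref{cl:false} must hold. Thus the owner's share of each $Y_i$ is at most $\beta^c\theta$, and
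\begin{equation}\label{eq:last}
\sum_iq(Y_i)\le2\mu .
\end{equation}

For each $t\le K$, her total share of $\mathcal Y_0,\dots,\mathcal Y_t$ is at most $\beta^{t+c}\theta$. For $t<\ell$ this is immediate. For $t\ge\ell$ the share is at most $\varepsilon+(\beta^t-\beta^\ell)\beta^c\theta$, and \eqref{eq:eps} applies. By Claim~\ref{cl:ruler}(c), every $Y_i$ in $\mathcal Y_t$ costs more than $h_{t+c+1}>0$. There are at least $\frac34\beta^t$ such packages. By the minimality of $\mu$,
\[
\sum_iq(Y_i)>\frac34\sum_{t=0}^{K-c-1}\beta^th_{t+c+1}\ge\frac34\cdot\frac{K-c}{\beta^{c+1}}\,\mu\ge\frac94\,\mu .
\]
This contradicts \eqref{eq:last}. \qed

\end{document}
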